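\documentclass{article}
\usepackage{amsmath, amsfonts, amsthm}

\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A Short Proof of Convergence for Online Adjoint Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The online adjoint algorithm optimizes over an elliptic partial differential equation (PDE) by evolving the state, the adjoint state and the parameters together. Sirignano and Spiliopoulos proved, without assuming convexity, that the gradient of the objective function tends to zero along the algorithm. We give a short proof of their theorem. It consists of one energy estimate for the two PDEs and one identity, obtained by squaring the parameter equation. The dissipation in this identity dominates both the effect of the adjoint error and the variation of the squared gradient. As a result, no preliminary uniform bounds, pointwise decay rates or stopping times are needed. The hypotheses are also weaker: in particular, the learning rate only has to tend to zero and have an infinite integral. In the strongly convex case, the same energy estimate improves the known rate $t^{-1/2}$ to a sharp one.
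\end{abstract}

\section{Introduction}

The adjoint method computes the gradient of a PDE-constrained objective function from one forward solve and one adjoint solve. One-shot and pseudo-time-stepping methods reduce this cost by changing the parameters while the two solvers are still running; see, for example, \cite{BHV,HG,HS,Taasan}. The parameters then follow an inexact gradient, whose error depends on their own motion.

This paper concerns the convergence theorem of Sirignano and Spiliopoulos \cite{SS} for such a method. Let $U\subset\mathbb{R}^n$ be open and bounded, let $h\in L^2(U)$ be a target, and let $\gamma>0$. The problem is to minimize
\begin{equation}\label{Objective}
J(\theta)=\frac12\int_U\big(u^\ast(x;\theta)-h(x)\big)^2dx+\frac{\gamma}{2}|\theta|^2,\qquad \theta\in\mathbb{R}^d .
\end{equation}
The state $u^\ast$ and the adjoint state $\hat u^\ast$ vanish on $\partial U$ and solve
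\begin{equation}\label{Elliptic}
Au^\ast=f(\cdot,\theta),\qquad A^\dagger\hat u^\ast=u^\ast-h,
\end{equation}
where $A$ is a linear elliptic operator with adjoint $A^\dagger$.

\subsection{The online adjoint algorithm}

Given a learning rate $\alpha(t)$, the algorithm replaces (\ref{Elliptic}) by parabolic equations with the same boundary conditions:
\begin{equation}\label{Algorithm}
\begin{aligned}
\partial_t u&=-Au+f(\cdot,\theta(t)),\\
\partial_t \hat u&=-A^\dagger\hat u+u-h,\\
\theta'(t)&=-\alpha(t)\Big(\int_U\hat u(t,x)\nabla_\theta f(x,\theta(t))\,dx+\gamma\theta(t)\Big).
\end{aligned}
\end{equation}
The main theorem of \cite{SS}, Theorem 3.1 there, states that $\nabla J(\theta(t))\to0$. Its proof begins with a bound on the solution that is uniform in time. Three lemmas then give pointwise decay rates for the errors in $u$ and $\hat u$. Four more lemmas study a cycle of stopping times, and a contradiction rules out infinitely many excursions of the gradient away from zero. The stopping time technique follows \cite{BT,SS17} and has been used again for adjoint methods in \cite{RSS}. We know of no other proof of the theorem.

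Our proof starts by writing the last line of (\ref{Algorithm}) as $\theta'+\alpha\nabla J=-\alpha e$, where $e$ is the error in the gradient. Squaring gives
\[
2\frac{d}{dt}J(\theta)+Q=\alpha|e|^2,\qquad\text{where}\quad Q=\alpha|\nabla J|^2+\frac{|\theta'|^2}{\alpha}.
\]
We use $Q$ twice. First, an energy estimate bounds $e$ by $\theta'$ in mean square, so $Q$ absorbs the right side and is integrable. Second, $Q\ge2|\nabla J||\theta'|$, so $|\nabla J|^2$ has an integrable derivative. It therefore has a limit, and the limit is zero because $\int\alpha=\infty$.

The ingredients have a history. Adding a squared tracking error to the objective function, as we do in (\ref{Descent}), is the composite Lyapunov method of singular perturbation theory \cite{SK}. The closest uses of it are by Menta, Hauswirth, Bolognani, Hug and D\"orfler \cite{MHBHD} and by Hauswirth, Bolognani, Hug and D\"orfler \cite{HBHD}. They treat autonomous finite-dimensional systems and conclude by LaSalle's invariance principle, which does not apply as it stands to (\ref{Algorithm}). Lee, Kwon and Kwon \cite{LKK} use such functions to bound time averages of the squared gradient in bilevel problems. Dizon and Valkonen \cite[Theorem 3.7]{DV} prove a discrete counterpart of the mean square bound on $e$. The squared equation is a perturbed form of De Giorgi's energy-dissipation identity \cite{AGS}. Our last step is the usual proof that a function in $W^{1,2}(0,\infty)$ vanishes at infinity, carried out in the time variable $\int_0^t\alpha$; see \cite{FW} for its relation to Barb\u{a}lat's lemma. Our contribution is to combine these ideas so that the whole analysis of (\ref{Algorithm}) reduces to one lemma and a few lines of calculus.

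\subsection{Organization of the Proof}

Section \ref{S:Setup} lists the assumptions, compares them with those of \cite{SS}, and checks that (\ref{Algorithm}) has a solution. Section \ref{S:Convergence} proves the main result, Theorem \ref{T:Main}. Section \ref{S:Rate} derives the convergence rate, Theorem \ref{T:Rate}. No result of \cite{SS} is used. We rely only on textbook semigroup theory, all of it in Section \ref{S:Setup}.

\section{Assumptions, notation and well posedness}\label{S:Setup}

We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the inner product and norm of $H=L^2(U)$, and $|\cdot|$ for the Euclidean norm. Operator norms are also written $\norm{\cdot}$. A dagger denotes the Hilbert space adjoint, and a prime denotes the time derivative. The boundary condition is part of the domain $D(A)$.

\begin{assumption}\label{A:Operator}
The operator $-A$ generates a strongly continuous analytic semigroup $S(t)$ on $H$, and $\norm{S(t)}\le e^{-\lambda t}$ for some $\lambda>0$.
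\end{assumption}

The adjoint semigroup, generated by $-A^\dagger$, has the same properties. Differentiating $\norm{S(t)v}^2$ and $\norm{S(t)^\dagger w}^2$ at $t=0$, and using $A^{-1}=\int_0^\infty S(t)\,dt$, we get
\begin{equation}\label{Coercive}
(Av,v)\ge\lambda\norm{v}^2,\qquad (A^\dagger w,w)\ge\lambda\norm{w}^2,\qquad
\norm{A^{-1}}=\norm{(A^\dagger)^{-1}}\le\frac1\lambda
\end{equation}
for $v\in D(A)$ and $w\in D(A^\dagger)$.

\begin{assumption}\label{A:Rate}
The learning rate $\alpha$ is continuous on $[0,\infty)$ and positive for large $t$. Moreover, $\lim_{t\to\infty}\alpha(t)=0$ and $\int_0^\infty\alpha(t)\,dt=\infty$.
\end{assumption}

\begin{assumption}\label{A:Source}
The map $\theta\mapsto f(\theta)=f(\cdot,\theta)$ is differentiable from $\mathbb{R}^d$ to $H$. Its derivative $Df(\theta):\mathbb{R}^d\to H$ is Lipschitz in $\theta$, and $\norm{Df(\theta)}\le M$ for some $M>0$ and all $\theta$.
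\end{assumption}

In this notation, the integral in (\ref{Algorithm}) is $Df(\theta)^\dagger\hat u$.

\begin{remark}
These assumptions follow from those of \cite[Theorem 3.1]{SS}.
\begin{itemize}
\item There, $A$ is diagonal in an orthonormal basis, with eigenvalues at least $\lambda>0$. The spectral theorem gives Assumption \ref{A:Operator}.
\item The learning rate there satisfies Assumption \ref{A:Rate} and three further conditions, including $\int\alpha^2<\infty$ and $\alpha'/\alpha\to0$.
\item There, $f$, $\nabla_\theta f$ and $\nabla^2_\theta f$ are bounded in $L^2(U)$, uniformly in $\theta$. Set $Df(\theta)\xi=\nabla_\theta f(\cdot,\theta)\cdot\xi$. Taylor's formula and Minkowski's integral inequality give $\norm{f(\theta+\xi)-f(\theta)-Df(\theta)\xi}\le C|\xi|^2$ and $\norm{Df(\theta+\xi)-Df(\theta)}\le C|\xi|$. Hence Assumption \ref{A:Source} holds.
\end{itemize}
The separate regularity assumption on $J$ in \cite{SS} is not needed.
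\end{remark}

Two routine facts prepare the proof.

\begin{lemma}\label{L:Gradient}
Under Assumptions \ref{A:Operator} and \ref{A:Source}, we have
\[
\nabla J(\theta)=Df(\theta)^\dagger\hat u^\ast(\theta)+\gamma\theta,
\]
and $\nabla J$ is Lipschitz on bounded sets.
\end{lemma}

\begin{lemma}\label{L:Existence}
Let Assumptions \ref{A:Operator}--\ref{A:Source} hold. For all initial data in $H\times H\times\mathbb{R}^d$, the system (\ref{Algorithm}) has a unique mild solution on $[0,\infty)$. It is classical for $t>0$: it is continuously differentiable, $u(t)\in D(A)$, $\hat u(t)\in D(A^\dagger)$, and (\ref{Algorithm}) holds at every such $t$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{L:Gradient}]
We have $u^\ast=A^{-1}f(\theta)$ and $\hat u^\ast=(A^\dagger)^{-1}(u^\ast-h)$. By the chain rule,
\[
\nabla J(\theta)\cdot\xi=(u^\ast-h,A^{-1}Df(\theta)\xi)+\gamma\theta\cdot\xi=(\hat u^\ast,Df(\theta)\xi)+\gamma\theta\cdot\xi .
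\]
Both $Df$ and $\hat u^\ast$ are Lipschitz in $\theta$, so their product is Lipschitz on bounded sets.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:Existence}]
For $\rho=(u,\hat u,\theta)$, the system has the form $\rho'=-\mathcal{A}\rho+N(t,\rho)$, where $-\mathcal{A}=-\mathrm{diag}(A,A^\dagger,0)$ generates a contraction semigroup. The map $N$ is continuous, and it is Lipschitz in $\rho$ on bounded sets of $(t,\rho)$. Any such equation has a unique maximal mild solution, which is global unless its norm blows up in finite time \cite[Theorem 6.1.4]{Pazy}. Since $Df$ is bounded, $\norm{N(t,\rho)}\le C_T(1+\norm{\rho})$ for $t\le T$. Gronwall's inequality thus excludes blow-up.

For an analytic semigroup, a mild solution is classical for $t>0$ if its forcing term is integrable on $(0,T)$ and locally H\"older continuous on $(0,T]$ for every $T$ \cite[Corollary 4.3.3]{Pazy}. The third equation shows that $\theta$, and hence $f(\theta)$, is $C^1$ in time. So this result applies to $u$. It then applies to $\hat u$, whose forcing term is $u-h$.
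\end{proof}

\section{Convergence to a stationary point}\label{S:Convergence}

The following theorem contains \cite[Theorem 3.1]{SS}.

\begin{theorem}\label{T:Main}
Let Assumptions \ref{A:Operator}--\ref{A:Source} hold. For every solution of (\ref{Algorithm}), $\theta(t)$ is bounded and
\[
\lim_{t\to\infty}|\nabla J(\theta(t))|=0 .
\]
\end{theorem}

Subsection \ref{SS:Estimate} gives the energy estimate, and Subsection \ref{SS:Proof} deduces the theorem from it.

\subsection{An energy estimate for the online adjoint algorithm}\label{SS:Estimate}

From now on, $u^\ast$ and $\hat u^\ast$ are evaluated at $\theta(t)$. Define
\[
\phi=u-u^\ast,\qquad \Psi=\hat u-\hat u^\ast,\qquad Y=M^2\big(\lambda^{-2}\norm{\phi}^2+\norm{\Psi}^2\big).
\]

\begin{lemma}\label{L:Energy}
Let Assumptions \ref{A:Operator}--\ref{A:Source} hold, and set $K=8M^4/\lambda^6$. For all $t>0$,
\begin{equation}\label{Energy}
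\frac2\lambda Y'+Y\le K|\theta'|^2 .
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{Elliptic}) and (\ref{Algorithm}),
\[
\phi'=-A\phi-(u^\ast)',\qquad \Psi'=-A^\dagger\Psi+\phi-(\hat u^\ast)' ,
\]
where $(u^\ast)'=A^{-1}Df(\theta)\theta'$ and $(\hat u^\ast)'=(A^\dagger)^{-1}(u^\ast)'$. Put $y=\norm{\phi}/\lambda$, $z=\norm{\Psi}$ and $v=M|\theta'|/\lambda^2$. Then (\ref{Coercive}) gives $\norm{(u^\ast)'}\le\lambda v$ and $\norm{(\hat u^\ast)'}\le v$. Pair the two equations with $\lambda^{-2}\phi$ and $\Psi$, respectively, and add. By coercivity,
\[
\frac{Y'}{2M^2}\le-\lambda(y^2+z^2)+\lambda yz+(y+z)v\le-\frac\lambda4(y^2+z^2)+\frac2\lambda v^2 .
\]
The second step uses $yz\le\frac12(y^2+z^2)$, together with $sv\le\frac\lambda4s^2+\frac1\lambda v^2$ for $s=y$ and $s=z$. Multiplying by $4M^2/\lambda$ gives (\ref{Energy}).
\end{proof}

\subsection{Proof of Theorem \ref{T:Main}}\label{SS:Proof}

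\begin{proof}
Let $g(t)=\nabla J(\theta(t))$ and $e=Df(\theta)^\dagger\Psi$. By Lemma \ref{L:Gradient},
\begin{equation}\label{Theta}
\theta'+\alpha g=-\alpha e,\qquad |e|^2\le Y .
\end{equation}
Define $a>0$ by $Ka^2=\frac12$, and choose $t_0>0$ such that $0<\alpha(t)\le a$ for $t\ge t_0$. For these $t$, square the equation in (\ref{Theta}) and divide by $\alpha$:
\[
2\frac{d}{dt}J(\theta)+Q=\alpha|e|^2\le aY,\qquad\text{where}\quad Q=\alpha|g|^2+\frac{|\theta'|^2}{\alpha}.
\]
Add $a$ times (\ref{Energy}), and note that $aK|\theta'|^2\le Ka^2Q=\frac12Q$. This gives
\begin{equation}\label{Descent}
\frac{d}{dt}\Big(J(\theta)+\frac a\lambda Y\Big)\le-\frac14Q .
\end{equation}
The quantity in parentheses is at least $\frac\gamma2|\theta|^2$. Hence $\theta$ is bounded and $\int_{t_0}^\infty Q\,dt<\infty$.

Let $L$ be a Lipschitz constant for $\nabla J$ on a closed ball containing the path of $\theta$. Then $g$ is locally Lipschitz in time, and for almost every $t\ge t_0$,
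\[
\Big|\frac{d}{dt}|g|^2\Big|\le2L|g||\theta'|\le LQ .
\]
So $|g|^2$ has a limit as $t\to\infty$. The limit is zero, because $\int_{t_0}^\infty\alpha|g|^2dt\le\int_{t_0}^\infty Q\,dt<\infty$ while $\int_{t_0}^\infty\alpha\,dt=\infty$.
\end{proof}

\begin{remark}
The argument proves somewhat more than was stated.
\begin{itemize}
\item The condition $\alpha\to0$ was used only to ensure $\alpha\le a=\lambda^3/(4M^2)$ for large $t$. Small constant learning rates are therefore covered.
\item By (\ref{Descent}), $Y$ is bounded, and so $\norm{u}$ and $\norm{\hat u}$ are bounded. The uniform bound that precedes the proof in \cite{SS} is here a consequence of it.
\item The source $f$ may grow linearly in $\theta$ for any $\gamma>0$. The extension to such $f$ indicated in \cite[Remark 2.9]{SS} requires $\gamma$ to be large.
\end{itemize}
\end{remark}

\section{Convergence rate in the strongly convex case}\label{S:Rate}

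Lemma \ref{L:Energy} also yields the convergence rate. We need the following condition, which holds whenever $J$ is $C^2$ and strongly convex.

\begin{assumption}\label{A:Convex}
The function $J$ has exactly one stationary point $\theta^\ast$ and is $C^2$ near it. There is $q>0$ such that $\xi^\top\nabla^2J(\theta^\ast)\xi\ge q|\xi|^2$ for all $\xi\in\mathbb{R}^d$.
\end{assumption}

\begin{theorem}\label{T:Rate}
Let Assumptions \ref{A:Operator}--\ref{A:Source} and \ref{A:Convex} hold. For every solution of (\ref{Algorithm}) and every $0<p<q$, there is $C<\infty$ such that
\begin{equation}\label{RateBound}
|\theta(t)-\theta^\ast|\le C\exp\Big(-p\int_0^t\alpha(s)\,ds\Big),\qquad t\ge0 .
\end{equation}
If $\nabla^2J$ is Lipschitz near $\theta^\ast$ and $\int_0^\infty\alpha^2dt<\infty$, then (\ref{RateBound}) also holds with $p=q$.
\end{theorem}

For comparison, take $\alpha(t)=C_\alpha/(1+t)$. Theorem 4.2 of \cite{SS}, stated there with the normalization $C_\alpha=1$, gives the rate $t^{-1/2}$ when $J$ is strongly convex, its Hessian is Lipschitz, and $C_\alpha q>1$. Under these hypotheses, Theorem \ref{T:Rate} gives the faster rate $t^{-C_\alpha q}$. It gives $t^{-1/2}$ as soon as $C_\alpha q>\frac12$.

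The exponent $q$ cannot be increased in general. If $f$ does not depend on $\theta$, then $\theta^\ast=0$, we may take $q=\gamma$, and $\theta(t)=\theta(0)\exp(-q\int_0^t\alpha)$.

\begin{proof}[Proof of Theorem \ref{T:Rate}]
By Theorem \ref{T:Main}, $\theta$ is bounded and all its limit points are stationary. Hence $r=|\theta-\theta^\ast|$ tends to zero. By continuity, it suffices to prove (\ref{RateBound}) for large $t$. For such $t$, let
\[
\delta(t)=\max_{|\xi-\theta^\ast|\le r(t)}\norm{\nabla^2J(\xi)-\nabla^2J(\theta^\ast)},
\]
so that $\delta(t)\to0$. Integrating the Hessian along the segment from $\theta^\ast$ to $\theta$ gives $(\theta-\theta^\ast)\cdot g\ge(q-\delta)r^2$. We also have $|g|\le Lr$. Therefore (\ref{Theta}) and (\ref{Energy}) imply
\begin{align*}
(r^2)'&\le-2\alpha(q-\delta)r^2+2\alpha r\sqrt Y\le-2\alpha(q-\delta)r^2+2\alpha^2r^2+\frac12Y,\\
\frac2\lambda Y'&\le-Y+2K\alpha^2(L^2r^2+Y).
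\end{align*}
Add these inequalities and set $W=r^2+\frac2\lambda Y$. Once $\alpha\le\lambda/(8q)$, we have $\frac12Y\ge2q\alpha\cdot\frac2\lambda Y$, and so
\begin{equation}\label{Gronwall}
W'\le\big(-2q\alpha+2\alpha\delta+C_1\alpha^2\big)W
\end{equation}
for some constant $C_1$. For large $t$, the coefficient of $W$ is at most $-2p\alpha$. Gronwall's inequality now proves (\ref{RateBound}) for $p<q$.

Under the additional hypotheses, $\delta$ is at most a constant multiple of $r$. The case $p=q/2$ then bounds $\alpha\delta$ by a multiple of $\alpha(t)\exp(-\frac q2\int_0^t\alpha)$, which is integrable. Thus $2\alpha\delta+C_1\alpha^2$ is integrable at infinity, and Gronwall's inequality applied to (\ref{Gronwall}) gives (\ref{RateBound}) with $p=q$.
\end{proof}

\end{document}
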